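# Cycling and convergence of the smoothing projected gradient method for semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the iterates of the smoothing projected gradient method of Xu, Wu and Ye converge when the data of a semi-infinite program are polynomial or analytic. With the published stopping rule they need not. We give a polynomial problem in four variables, satisfying their constraint qualification everywhere, on which the method cycles from every starting point whenever the initial penalty parameter exceeds 2. A larger inner tolerance restores convergence. Assume that the data are $C^2$ and subanalytic, the set constraint is compact and convex, and the compact index set is the closure of its interior. We prove that the integral entropy function then satisfies a Kurdyka–Łojasiewicz inequality uniformly in the smoothing parameter $\rho$, outside a band of values of width $O(\rho^{-1}\ln\rho)$. Consequently, if the penalty parameters stay bounded, the tolerance $\rho^{-\theta}$ produces a path of finite length for $0<\theta<1/2$. Convergence can fail for every $\theta\ge1/2$.

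**Key Words.** Semi-infinite programming, integral entropy function, smoothing projected gradient algorithm, Kurdyka–Łojasiewicz inequality, cycling.

**2010 Mathematics Subject Classification.** 65K05, 90C34, 32B20.

## 1 Introduction.

Let $X\subseteq\mathbb R^n$ be convex and $Y\subseteq\mathbb R^m$ compact. We study the problem

$$\text{(SIP)}\qquad \min_{x\in X} f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall y\in Y.$$

Its constraints say that $V(x):=\max_{y\in Y}g(x,y)\le 0$. Xu, Wu and Ye [15] smooth the penalty function $\Phi:=f+\lambda\max\{V,0\}$ by means of

$$\gamma_\rho(x):=\rho^{-1}\ln\int_Ye^{\rho g(x,y)}dy,\qquad p_\varepsilon(t):=\tfrac12\big(\sqrt{t^2+\varepsilon^2}+t\big),\qquad G:=f+\lambda p_\varepsilon(\gamma_\rho),$$

with $\varepsilon=\rho^{-1/2}$. They take projected gradient steps on $G$ until the residual falls below $\hat\eta\rho^{-1}$, and then multiply $\rho$ by a constant.

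The method comes from Lin, Xu and Ye [11], who build on Zhang and Chen [16]; see also [3]. These papers prove that accumulation points are stationary. Convergence of the whole sequence is a hypothesis in [15, Theorem 3.2(2)], and an estimate that would imply it is used in the proof of [15, Lemma 3.2]. For a fixed semialgebraic objective, bounded descent sequences converge by the Kurdyka–Łojasiewicz (KL) inequality [1, 9]. It is therefore natural to ask whether the same holds here.

The closest result known to us is due to Tao [14]. It proves whole-sequence convergence of a splitting method with prescribed nonsummable smoothing parameters, assuming the KL property of a lifted potential. The usual way to verify such an assumption is unavailable for $\gamma_\rho$. Already for $g=y^2$ and $Y=[0,1]$, the dependence on $\rho$ is not definable in $\mathbb R_{\rm an,exp}$ [7]. For the integral entropy function, [10, 11] establish the limiting behaviour of gradients, which does not control the length of a trajectory.

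In this paper we allow $\varepsilon=\rho^{-\tau}$ with $0<\tau\le1$ and general tolerances $\eta_k$. The answer is governed by the smoothing error

$$\delta:=\varepsilon+\rho^{-1}\ln\rho .$$

- Under Assumption 2.1 below, $G$ satisfies a KL inequality uniformly in $\rho$ and $\varepsilon$, outside a band of width $O(\delta)$ (Theorem 2.1).
- Under the same assumption, if the penalty parameters are bounded and $\sum_k(\eta_k+\delta_k/\eta_k)<\infty$, then the iterates have finite length (Theorem 3.1).
- With the rule of [15] and an initial penalty parameter greater than 2, one polynomial problem makes the method cycle from every starting point (Theorem 4.1).
- Cycling is possible, for a large initial $\rho$ and an open set of starting points, as soon as $\eta_k=O(\delta_k)$ (Theorem 4.2).

Section 2 contains the inequality, Section 3 the convergence theorem, and Section 4 the examples.

We write $|A|$ for Lebesgue measure, $\mathbb B$ for the closed unit ball, $P_X$ for the projection onto $X$, $\mathcal N_X$ for the normal cone, $\partial V$ for the Clarke generalized gradient, and $t_+:=\max\{t,0\}$. The positive constants $c,C$ may change from line to line.

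## 2 A uniform Kurdyka–Łojasiewicz inequality

**Assumption 2.1** *The functions $f,g$ are $C^2$ and subanalytic (for instance, real analytic). The set $X$ is nonempty, compact, convex and subanalytic. The set $Y$ is nonempty, compact, subanalytic and equal to the closure of its interior.*

This assumption is in force in Sections 2 and 3. "Definable" means definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. We use three facts.

- (D1) Near $0^+$, a definable function of one variable is $C^1$, monotone and of constant sign. Its derivative is definable [8].
- (D2) A definable family of nonempty sets has a definable selection [8].
- (D3) If a globally subanalytic function $F(x,y)$ is integrable in $y$ for every $x$, then $x\mapsto\int F(x,y)dy$ is definable [4, 5].

By (D1), a quotient of derivatives of definable functions has a limit in $[-\infty,\infty]$, so l'Hôpital's rule applies to it. In particular, a bounded definable $h(t)$ has finite length near $0$ and satisfies

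$$t\dot h\to0,\qquad |\dot h|\le 3|h|/t+o(1)\qquad(t\downarrow0).\tag{2.1}$$

For the second estimate, either $|h|\le t^2$ and $\dot h\to0$, or $\lim t\dot h/h=\lim\ln|h|/\ln t\in[0,2]$.

For $x\in X$ and $a>0$, define a set of near maximizers and the mean gradient over it:

$$A(x,a):=\{y\in Y:g(x,y)\ge V(x)-a\},\qquad M(x,a):=\frac1{|A(x,a)|}\int_{A(x,a)}\nabla_xg(x,y)\,dy.$$

The infimum over $y\in Y$ of the inradius of $Y\cap(y+t\mathbb B)$ is a subanalytic function of $t$. It is positive by compactness, and hence bounded below by a power of $t$ near $0$. Since $g$ is Lipschitz on $X\times Y$, there is $\nu>0$ with

$$|A(x,a)|\ge ca^\nu\qquad(x\in X,\ 0<a\le1).\tag{2.2}$$

By (D3), $M$ is definable. Fix $\lambda>0$. For $b>0$, let $\mathcal W(x,b)$ consist of all vectors $\nabla f(x)+\mu\zeta+\mathbf n$ such that

$$\mu\in[0,\lambda],\quad \lambda V(x)_+-\mu V(x)\le b,\quad \zeta\in{\rm co}\{M(x,a):0<a\le b\}+b\mathbb B,\quad \mathbf n\in\mathcal N_X(x).$$

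These sets increase with $b$, and they form a definable family by Carathéodory's theorem. The next lemma shows that they contain the gradients of $G$.

**Lemma 2.1** *There is $C_0$ such that, for all $\rho\ge3$, $\varepsilon>0$ and $x\in X$,*

$$|G(x)-\Phi(x)|\le C_0\delta,\qquad \nabla G(x)+\mathcal N_X(x)\subseteq\mathcal W(x,C_0\delta).$$

**Proof.** Let $Z:=\int_Ye^{\rho(g(x,y)-V(x))}dy$. By (2.2) with $a=1/\rho$, we have $c\rho^{-\nu}\le Z\le|Y|$. Hence $|\gamma_\rho-V|\le C\rho^{-1}\ln\rho$. The first assertion follows, because $0\le p_\varepsilon(t)-t_+\le\varepsilon/2$.

The identity $e^{\rho(g-V)}=\int_0^\infty\rho e^{-\rho a}\mathbf 1_{A(x,a)}\,da$ gives

$$\nabla\gamma_\rho(x)=\int_0^\infty M(x,a)\,\pi(da),\qquad \pi(da):=Z^{-1}\rho e^{-\rho a}|A(x,a)|\,da,$$

where $\pi$ is a probability measure. For $b=(\nu+1)\rho^{-1}\ln\rho$ we have $\pi(b,\infty)\le|Y|e^{-\rho b}/Z\le C/\rho$. As $M$ is bounded, $\nabla\gamma_\rho(x)$ lies within $C/\rho$ of ${\rm co}\{M(x,a):0<a\le b\}$.

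Finally, $\nabla G=\nabla f+\mu\nabla\gamma_\rho$ with $\mu=\lambda p_\varepsilon'(\gamma_\rho)\in[0,\lambda]$. Convexity gives $t_+-tp_\varepsilon'(t)\le p_\varepsilon(0)=\varepsilon/2$, so $\lambda V_+-\mu V\le C\delta$. ■

Gradients at individual near maximizers can be too inaccurate for our purpose. For $g=-(x-y)^2$, they may differ from $\nabla V$ by $2\sqrt a$. The means $M(x,a)$ satisfy a chain rule whose error is linear in $a$. It is an approximate version of the conservativity property of [2], and its proof uses the tail integral familiar from [13].

**Lemma 2.2** *Let $x(t)\in X$ and $a(t)>0$ be definable, with $a(t)\to0$ as $t\downarrow0$. Then for small $t$,*

$$\Big|\frac d{dt}V(x(t))-M(x(t),a(t))^T\dot x(t)\Big|\le(\nu+3)\,\dot a(t).$$

**Proof.** Write $V(t)$, $A(t)$, $M(t)$ for the values along the curve, and put

$$I(t):=\int_Y\big(g(x(t),y)-V(t)+a(t)\big)_+dy.$$

This function is definable by (D3). For $t'$ near $t$,

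$$I(t')\ge\int_{A(t)}\big(g(x(t'),y)-V(t')+a(t')\big)dy,$$

with equality at $t'=t$. For small $t$ both sides are differentiable in $t'$, so their derivatives agree at $t$. Thus

$$\dot V-M^T\dot x=\dot a-\dot I/|A|.$$

By (2.2), $ca^{\nu+1}\le\frac a2|A(x,a/2)|\le I\le a|A|$. Therefore $\ln I/\ln a$ has a limit in $[1,\nu+1]$, and $(\dot I/I)/(\dot a/a)$ has the same limit. Since $\dot a>0$, we obtain $|\dot I|/|A|\le a|\dot I/I|\le(\nu+2)\dot a$ for small $t$. ■

We now apply Kurdyka's curve selection argument [9] to the sets $\mathcal W$.

**Theorem 2.1** *Let Assumption 2.1 hold, and fix $\lambda>0$ and $\Phi_*\in\mathbb R$. There exist $K,t_0>0$ and a nonincreasing integrable function $\chi:(0,t_0]\to(0,\infty)$ such that*

$$\chi\big(|G(x)-\Phi_*|\big)\;{\rm dist}\big(0,\nabla G(x)+\mathcal N_X(x)\big)\ge1\tag{2.3}$$

*for all $\rho\ge3$, $\varepsilon>0$ and $x\in X$ with $K\delta\le|G(x)-\Phi_*|\le t_0$. The same statement holds for $\gamma_\rho$ in place of $G$, with $\delta=\rho^{-1}\ln\rho$.*

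**Proof.** Define $b_0>0$ by $(3+\lambda(\nu+3))b_0=1/3$, and let

$$\psi(t):=\inf\{\|\xi\|:x\in X,\ |\Phi(x)-\Phi_*|=t,\ \xi\in\mathcal W(x,b_0t)\}.$$

We claim that $\chi_0\psi\ge1$ near $0^+$ for some positive, nonincreasing, integrable $\chi_0$. By o-minimality, the set in the infimum is either empty for all small $t$ or nonempty for all small $t$. Only the second case needs proof.

By (D2), choose definably an admissible $x(t)$ and a vector

$$\xi=\nabla f(x)+\mu\Big(\sum_{i=0}^n\pi_iM(x,a_i)+e\Big)+\mathbf n,\qquad\|\xi(t)\|\le\psi(t)+t.$$

Here the $\pi_i$ are convex weights, $0<a_i\le b_0t$, $\|e\|\le b_0t$, and $\mu,\mathbf n$ are as in the definition of $\mathcal W$. Since the curve stays in $X$, we have $\mathbf n^T\dot x=0$. Hence

$$\frac{d\Phi}{dt}-\xi^T\dot x=\Big(\lambda\frac{dV_+}{dt}-\mu\dot V\Big)+\mu\sum_i\pi_i\big(\dot V-M(x,a_i)^T\dot x\big)-\mu e^T\dot x.$$

We estimate the three terms on the right.

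- The first vanishes if $V\equiv0$ along the curve. Otherwise $V$ has a fixed sign, and the term has absolute value $(\lambda V_+-\mu V)|\dot V/V|$. By (2.1) this is at most $3b_0+o(1)$.
- The second is at most $\lambda(\nu+3)b_0+o(1)$ in absolute value, by Lemma 2.2 and $\dot a_i\le b_0+o(1)$.
- The third tends to zero, since $t\dot x\to0$.

As $|d\Phi/dt|=1$, it follows that $\psi(t)\|\dot x(t)\|\ge1/2$ for small $t$. The function $2\|\dot x\|$ is integrable and monotone near $0$. We take it as $\chi_0$ if it is nonincreasing, and otherwise take a constant upper bound for it. This proves the claim.

Let $K:=2C_0\max\{1,1/b_0\}$, and suppose that $t_1:=|G(x)-\Phi_*|\ge K\delta$. By Lemma 2.1, $t:=|\Phi(x)-\Phi_*|$ lies in $[t_1/2,2t_1]$, and $\nabla G(x)+\mathcal N_X(x)\subseteq\mathcal W(x,b_0t)$. So (2.3) holds with $\chi(t_1):=\chi_0(t_1/2)$ and $t_0$ small.

For $\gamma_\rho$, repeat the proof with $f=0$, $\mu=\lambda=1$ and $\Phi=V$, dropping the condition involving $V_+$. ■

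The order of the excluded band is optimal. For $g=-y$ and $Y=[0,1]$, we have $V=0$, whereas $\gamma_\rho$ is the constant $-\ell_\rho$, where

$$\ell_\rho:=\rho^{-1}\ln\frac{\rho}{1-e^{-\rho}}\sim\rho^{-1}\ln\rho.$$

## 3 Convergence of the algorithm

**Algorithm 3.1** *Choose $\beta,\sigma_1\in(0,1)$, $\sigma,\sigma'>1$, $\tau\in(0,1]$, $\rho_0,\lambda_0>0$, tolerances $\eta_k>0$ and $x^0\in X$. For $k=0,1,\dots$, set $\rho_k:=\sigma^k\rho_0$ and $\varepsilon_k:=\rho_k^{-\tau}$. Let $G_k$ and $\delta_k$ correspond to $(\rho_k,\varepsilon_k,\lambda_k)$. Stage $k$ starts from $z:=x^k$.*

1. *Put $z^+:=P_X[z-\alpha\nabla G_k(z)]$, where $\alpha$ is the largest of $1,\beta,\beta^2,\dots$ for which*
$$G_k(z^+)\le G_k(z)-\sigma_1D,\qquad D:=\nabla G_k(z)^T(z-z^+).$$
*Let $w:=(z-z^+)/\alpha$. If $\|w\|\ge\eta_k$, set $z:=z^+$ and repeat Step 1. Otherwise set $x^{k+1}:=z^+$.*

2. *Set $\lambda_{k+1}:=\lambda_k$ if $\gamma_{\rho_k}(x^{k+1})\le0$, and $\lambda_{k+1}:=\sigma'\lambda_k$ otherwise.*

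For $\tau=1/2$ and $\eta_k=\hat\eta\rho_k^{-1}$, this is [15, Algorithm 3.1] without its final termination test. The projection gives

$$w\in\nabla G_k(z)+\mathcal N_X(z^+),\qquad D\ge\alpha\|w\|^2.\tag{3.1}$$

Each stage is finite, because $\nabla G_k$ is Lipschitz on $X$ and so $\alpha$ is bounded below within the stage.

A feasible point $\bar x$ is *stationary* if $0\in\nabla f(\bar x)+\mu\partial V(\bar x)+\mathcal N_X(\bar x)$ for some $\mu\ge0$ with $\mu V(\bar x)=0$. The constraint qualification ENNAMCQ of [15] holds at $x$ if $V(x)<0$ or $0\notin\partial V(x)+\mathcal N_X(x)$. We also use gradient consistency [15, Lemma 3.1]: cluster points of $\nabla\gamma_\rho(z)$ as $z\to x$ and $\rho\to\infty$ belong to $\partial V(x)$.

The Lipschitz constant of $\nabla G_k$ may grow without bound. We avoid it by passing to a proximal point, as is customary for weakly convex functions [6].

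**Lemma 3.1** *Fix $\lambda_k=\lambda$. There is $C$, independent of $k$, with the following property. For every step, with $q:=\|w\|+\sqrt D$, some $\hat x\in X$ satisfies*

$$0\le G_k(z)-G_k(\hat x)\le2q^2,\qquad{\rm dist}\big(0,\nabla G_k(\hat x)+\mathcal N_X(\hat x)\big)\le Cq.$$

**Proof.** The Hessian of $\gamma_\rho$ is an average of $\nabla^2_{xx}g$ plus $\rho$ times a covariance matrix. Since $0\le p_\varepsilon'\le1$ and $p_\varepsilon''\ge0$, we have $\nabla^2G_k\succeq-LI$ on $X$, with $L\ge0$ independent of $k$.

By (3.1), $\nabla G_k(z)^T(x-z)\ge w^T(x-z)-D$ for $x\in X$. Hence, with $L':=(L+1)/2$,

$$G_k(x)\ge G_k(z)-q^2-L'\|x-z\|^2\qquad(x\in X).$$

Let $\hat x$ minimize $G_k+2L'\|\cdot-z\|^2$ over $X$. Comparison with $z$ gives $L'\|\hat x-z\|^2\le q^2$, and then the first assertion. The second follows from $4L'(z-\hat x)\in\nabla G_k(\hat x)+\mathcal N_X(\hat x)$. ■

**Theorem 3.1** *Let Assumption 2.1 hold. Suppose that $\{\lambda_k\}$ is bounded and*

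$$\sum_k\Big(\eta_k+\frac{\delta_k}{\eta_k}\Big)<\infty.\tag{3.2}$$

*Then the sequence of all inner iterates of Algorithm 3.1 has finite length. In particular, $\{x^k\}$ converges, and its limit is a stationary point of* (SIP).

**Proof.** After discarding finitely many stages, we may assume that $\lambda_k=\lambda$, $\rho_k\ge3$ and $\delta_{k+1}\le\vartheta\delta_k$ for some $\vartheta<1$. Number all steps $z_j\mapsto z_{j+1}$ consecutively. If step $j$ belongs to stage $k$, set

$$E_j:=G_k(z_j)+C_1\delta_k,\qquad C_1:=3C_0/(1-\vartheta).$$

By Lemma 2.1, $G_{k+1}\le G_k+2C_0\delta_k$ on $X$. Thus $E_j-E_{j+1}\ge\sigma_1D_j$, with strict inequality at the end of each stage. So $E_j$ decreases to a finite limit $\Phi_*$, and $e_j:=E_j-\Phi_*>0$.

Apply Theorem 2.1 at the level $\Phi_*$, discard the steps with $e_j>t_0$, and put $K_1:=\max\{2K,4C_1\}$. We divide the steps into three classes.

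(a) The last steps of the stages have total length at most $\sum_k\eta_k$.

(b) Consider the other steps of stage $k$ for which $e_j\le K_1\delta_k$. They have $\|w_j\|\ge\eta_k$, so $\|z_{j+1}-z_j\|\le D_j/\eta_k$ by (3.1). Their total length is at most $K_1\delta_k/(\sigma_1\eta_k)$.

(c) The remaining steps have $e_j>K_1\delta_k$. If $8q_j^2\le e_j$, the point $\hat x$ of Lemma 3.1 satisfies

$$K\delta_k\le e_j/2\le G_k(\hat x)-\Phi_*\le e_j,$$

and (2.3) gives $C\chi(e_j/2)q_j\ge1$. Otherwise $q_j>\sqrt{e_j/8}$. In both cases $1/q_j\le\tilde\chi(e_j)$, where

$$\tilde\chi(t):=C\chi(t/2)+\sqrt{8/t}$$

is nonincreasing and integrable. By (3.1) and $\alpha_j\le1$, we have $q_j\|z_{j+1}-z_j\|\le2D_j$. Therefore

$$\|z_{j+1}-z_j\|\le\frac2{\sigma_1}\tilde\chi(e_j)(e_j-e_{j+1})\le\frac2{\sigma_1}\int_{e_{j+1}}^{e_j}\tilde\chi(t)\,dt.$$

The three contributions are summable, so $z_j$ converges to some $\bar x$. Since $\lambda_k$ is constant, Step 2 gives $V(\bar x)\le0$. Pass to the limit in (3.1) along a subsequence of last steps, using gradient consistency. This gives the stationarity inclusion with $\mu=\lim\lambda p_{\varepsilon_k}'(\gamma_{\rho_k}(z))$. If $V(\bar x)<0$, this limit is zero. ■

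Boundedness of $\{\lambda_k\}$ is also the hypothesis of [15, Theorem 3.2(1)]. A small change in Step 2 lets us derive it from the constraint qualification.

**Corollary 3.1** *Let Assumption 2.1 and* (3.2) *hold, and let* ENNAMCQ *hold on $X$. Modify Step 2 so that $\lambda_k$ is increased only if $\gamma_{\rho_k}$ is positive at both ends of the last step. Then $\{\lambda_k\}$ is bounded and the conclusions of Theorem 3.1 hold.*

**Proof.** Suppose that $\lambda_k$ is increased infinitely often. At those stages, $\mu_k:=\lambda_kp_{\varepsilon_k}'(\gamma_{\rho_k}(z))\ge\lambda_k/2\to\infty$. Divide the inclusion in (3.1) by $\mu_k$ and pass to a convergent subsequence. We obtain $\bar x$ with $V(\bar x)\ge0$ and $0\in\partial V(\bar x)+\mathcal N_X(\bar x)$, a contradiction. The proof of Theorem 3.1 now applies, since the two ends of the last step have the same limit. ■

## 4 Examples of cycling

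Both examples have two narrow parallel valleys that slope in opposite directions. Each update of $\rho$ shifts the valleys, so that the current iterate falls into the other one. The mechanism resembles the flashing ratchets of statistical physics [12].

For $r,d>0$ and $|\omega|\le1$, put $v:=u+r\omega$, $t:=v/(dr)$ and

$$Q_d(r,u,\omega):=\tfrac14(v^2-d^2r^2)^2-d^4r^3\omega\big(v-\tfrac12dr\big).$$

Then

$$\partial_uQ_d=d^3r^3(t^3-t-d\omega),\qquad\partial_\omega Q_d=r\,\partial_uQ_d-d^5r^4\big(t-\tfrac12\big).\tag{4.1}$$

**Lemma 4.1** *Let $d\le1/100$.*

(i) *If $|\partial_uQ_d|\le d^6r^3$, then $|t|\le1.1$ and $-{\rm sgn}(t-\frac12)\,\partial_\omega Q_d\ge d^5r^4/4$.*

(ii) *If $0.6\le|t|\le0.9$, then $-{\rm sgn}(t)\,\partial_uQ_d\ge d^3r^3/10$ and $|\partial_\omega Q_d|\le d^3r^4$.*

**Proof.** In (i), $|t^3-t|\le d+d^3$. So $t$ is within $0.1$ of $\{-1,0,1\}$, and $|t-\frac12|\ge0.4$. In (ii), $0.17\le|t|-|t|^3\le0.39$. Both claims now follow from (4.1). ■

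Once $r$ has settled near a value $R$, the iterates cannot change valleys.

**Lemma 4.2** *Let $0<R\le1/200$ and $h>0$. Suppose that either $d=d_R\le1/100$ is constant, or $d=r$ and $d_R=R$. Consider consecutive iterates with $|r-R|\le2d_R^2R$ and $Rr\le h^2/10$, updated by*

$$u^+=P_{[-1,1]}[u-\alpha'\partial_uQ_d],\qquad\omega^+=P_{[-1,1]}[\omega-\alpha'h^{-2}\partial_\omega Q_d],$$

*where $\alpha'\ge0$ may vary. Assume that each step changes $u+R\omega$ by at most $d_RR/10$. If $\pm(u+R\omega)\ge d_RR$ at the first iterate, then $\pm t\ge0.6$ at all of them.*

**Proof.** We treat the upper sign; the other is analogous. Let $\bar t:=(u+R\omega)/(d_RR)$. The bound on $r-R$ shows that $\bar t\ge0.7$ implies $t\ge0.6$, and that $\bar t\le0.8$ implies $t\le0.9$.

A step from $\bar t\ge0.8$ ends at $\bar t\ge0.7$. If $\bar t\in[0.7,0.8]$, the projection does not act on $u$, and Lemma 4.1(ii) shows that $u+R\omega$ increases by at least

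$$\alpha'd^3r^3\big(\tfrac1{10}-Rrh^{-2}\big)\ge0.$$

Hence the inequality $\bar t\ge0.7$ is preserved. ■

**Example 4.1** Let $0<\tau<1$ and $\theta>\tau$. Choose an integer $N\ge14$ with $N(\theta-\tau)>13\tau$. For the parameters of [15], $N=14$ will do. With $x=(s,r,u,\omega)$, consider

$$\begin{aligned}\min\quad&f(x):=-s+sr+\frac{r^{N+1}}{N+1}+r^{N+4}Q_r(r,u,\omega)\\ \text{s.t.}\quad&g(x,y):=s-y\le0\quad\forall y\in[0,1],\\&x\in X:=[-1,1]\times[0,\bar r]\times[-1,1]^2.\end{aligned}$$

Here $Q_r$ is the polynomial obtained by substituting $d=r$. We fix $\bar r\le1/100$ so small that $|\partial_r(r^{N+4}Q_r)|\le r^N/2$ on $X$.

Since $V(x)=s$, ENNAMCQ holds on $X$. Also $f\ge-s(1-r)$, so the feasible points with $s=r=0$ are global minimizers.

**Theorem 4.1** *Apply Algorithm 3.1 to Example 4.1 with its exponent $\tau$, with $\eta_k=\hat\eta\rho_k^{-\theta}$ and with $\lambda_0>2$. For every $x^0\in X$, every $\hat\eta>0$ and every choice of the other parameters, $\{\lambda_k\}$ is bounded and $\|x^{k+1}-x^k\|\to2$. The accumulation points of $\{x^k\}$ are exactly the two global minimizers $(0,0,0,\pm1)$.*

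**Proof.** Throughout, $k$ is large and we omit it where possible. We have $\gamma_\rho=s-\ell_\rho$, with $\ell_\rho=o(\varepsilon)$ and $\eta=o(\varepsilon)$. Moreover,

$$\partial_sG=r-1+\lambda p_1'\big((s-\ell_\rho)/\varepsilon\big),\qquad\partial_rG=s+r^N+O(r^{N+3}).$$

*Step 1: the penalty parameter.* Let $z\mapsto x^{k+1}$ be the last step of a stage, so that $\|z-x^{k+1}\|<\eta$. Suppose that $\gamma_\rho(x^{k+1})>0$. Then $\partial_sG(z)\ge\lambda_0/2-1-o(1)$, and normal vectors at $x^{k+1}$ have a nonnegative $s$-component. This contradicts (3.1) and $\|w\|<\eta$. Hence $\lambda_k$ is eventually a constant $\lambda>2$.

*Step 2: the end of a stage.* Define

$$S(r):=\ell_\rho+\varepsilon\,(p_1')^{-1}\big((1-r)/\lambda\big).$$

On $[0,\bar r]$ we have $-C\varepsilon\le S\le-c\varepsilon$ and $S'=O(\varepsilon)$. Let $R=R_k$ be a zero of $S(r)+r^N$ in this interval. Then $R^N=(c_0+o(1))\varepsilon$, where $c_0:=-(p_1')^{-1}(1/\lambda)>0$. Consequently

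$$R_{k-1}/R_k\to\kappa:=\sigma^{\tau/N}>1,\qquad\eta=o(R^{N+13}).$$

By (3.1), some vector in $\nabla G(x^{k+1})+\mathcal N_X(x^{k+1})$ has $s$-component $o(1)$ and other components $O(\eta)$. We read off the coordinates of $x^{k+1}$ in turn.

- The signs of $\partial_sG$ exclude $s=\pm1$. So $s=S(r)+o(\varepsilon)$.
- The signs of $\partial_rG$ then exclude $r=0$ and $r=\bar r$. So $\partial_rG=o(\varepsilon)$ and $r=(1+o(1))R$.
- At $u=\pm1$ we would have $\partial_uG=\pm(1+o(1))R^{N+4}$, which is impossible. So $\partial_uQ_r=o(r^9)$.

Lemma 4.1(i) now gives $|t|\le1.1$ and $-{\rm sgn}(t-\frac12)\partial_\omega G\ge r^{N+13}/4$. This is much larger than $\eta$, so the normal cone must cancel it. Therefore, at $x^{k+1}$,

$$s=O(\varepsilon),\quad r=(1+o(1))R,\quad\omega={\rm sgn}(t-\tfrac12),\quad u=-r\omega+O(R^2).\tag{4.2}$$

*Step 3: the motion of $r$.* By (4.2) for the preceding stage, stage $k$ starts with

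$$G=O(\varepsilon),\quad r=(\kappa+o(1))R,\quad\omega=\omega_0\in\{\pm1\},\quad u=-(\kappa+o(1))R\omega_0.$$

On $X$ we have $G\ge|s|/2-\lambda\ell_\rho$. Since $G$ decreases, $s=O(\varepsilon)$ throughout the stage, and $\sum\alpha\|w\|^2=O(\varepsilon)$. In particular, the projection never acts on $s$.

Call a step *exceptional* if $|\partial_sG|\ge R^3$. The step sizes of the exceptional steps sum to $O(R^{N-6})$. At every other step, $s=S(r)+O(\varepsilon R^3)$.

While $r\in[R/2,2\kappa R]$, each step changes $r$ by $O(\alpha R^N)$. The exceptional steps thus contribute $O(R^{2N-6})$ in total. At the other steps,

$$\partial_rG=S(r)+r^N+O(R^{N+3}).$$

The function $S(r)+r^N$ vanishes at $R$ and has derivative at least $cR^{N-1}$ on this interval. So a nonexceptional step with $|r-R|\ge R^3$ moves $r$ towards $R$ by at least $c\alpha R^{N+2}$.

By induction, $r$ stays in the interval. The step sizes taken before $r$ first satisfies $r\le R+R^3$ sum to $O(R^{-N-1})$. From then on, $|r-R|\le2R^3$.

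*Step 4: the change of valley.* The derivatives $\partial_uG$ and $\partial_\omega G$ are $O(R^{N+4})$. Hence $u$ and $\omega$ move by only $O(R^3)$ until $r$ reaches $R+R^3$. Up to and including that iterate,

$$u+R\omega=-(\kappa-1+o(1))R\omega_0.$$

By (4.2), the stage cannot end during this period. Afterwards Lemma 4.2 applies with $d=r$ and $h=1$, and gives $-\omega_0t\ge0.6$ at $x^{k+1}$. By (4.2), the stage ends with $\omega=-\omega_0$. Since $s,r,u\to0$, the proof is complete. ■

In particular, the bound $\|x^{k+1}-x^k\|<\hat\eta\rho_k^{-1}$ used in the proof of [15, Lemma 3.2] is false in general. The stopping test controls only the last step of a stage.

The second example reaches the critical tolerance $\eta_k=\hat\eta\delta_k$.

**Example 4.2** Let $x=(r,u,h\omega)\in X:=[0,1]\times[-1,1]\times[-h,h]$ and $Y=[0,1]$. With constants $d,h>0$ and $F:=d^4Q_d(r,u,\omega)$, set

$$\begin{array}{lll}f:=\frac14\lambda_0r^4+F,&g:=-r^4&\text{if }\tau<1,\\[2pt] f:=-\frac14\lambda_0r^4+F,&g:=r^4-y&\text{if }\tau=1.\end{array}$$

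**Theorem 4.2** *Let $\tau\in(0,1]$, $\sigma>1$ and $\lambda_0,\hat\eta>0$. There exist $d,h>0$ such that the following holds in Example 4.2 for all sufficiently large $\rho_0$. If $\eta_k\le\hat\eta\delta_k$ for all $k$, then there is a nonempty open set of starting points from which $\lambda_k\equiv\lambda_0$ and $\{x^k\}$ does not converge.*

**Proof.** We choose first $d$ small, then $h$ small, and then $\rho_0$ large. The constants $c,C$ depend only on $\tau,\sigma,\lambda_0$. Below, the lower sign refers to $\tau<1$ and the upper sign to $\tau=1$.

Define $R=R_k$ by $R^4=\varepsilon/\sqrt3$ if $\tau<1$, and by $R^4=\ell_\rho-\varepsilon/\sqrt3$ if $\tau=1$. Define $R_{-1}$ using $\rho=\rho_0/\sigma$. Then $c\delta\le R^4\le C\delta$ and $R^4\ge\varepsilon/2$. The ratio $R_{k-1}/R_k$ is within $d$ of $\kappa:=\sigma^{\tau/4}$. As long as $\lambda_k=\lambda_0$,

$$\partial_r(G-F)=\pm4\lambda_0r^3\big(p_1'(\gamma_\rho/\varepsilon)-\tfrac14\big),\qquad\frac{\gamma_\rho}\varepsilon=-\frac1{\sqrt3}\pm\frac{r^4-R^4}\varepsilon,\tag{4.3}$$

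and $p_1'(-1/\sqrt3)=1/4$. Let

$$\mathcal S_k:=\{x\in X:|r-R_{k-1}|\le2d^2R_{k-1},\ |\omega|\ge1-d,\ |v|\le2dr\}.$$

The set $\mathcal S_0$ has nonempty interior. We show that a stage started in $\mathcal S_k$, with ${\rm sgn}\,\omega=\omega_0$, ends in $\mathcal S_{k+1}$ with $\omega=-\omega_0$ and does not increase $\lambda_k$.

Consider the box $R/2\le r\le2\kappa R$, $|u|\le5\kappa R$. On it,

$$|\partial_rF|+|\partial_uF|\le Cd^4R^3,\qquad|\partial_\omega F|\le Cd^4R^4.$$

Each step changes $r$ and $u$ by at most $CR^3$. By (4.3), for small $d$, a step with $|r-R|\ge d^2R$ moves $r$ towards $R$ by at least $c\alpha d^2R^3$. Such a step is not the last, because $\eta\le C\hat\eta R^4$. When $|u|\ge4\kappa R$, (4.1) shows that the step decreases $|u|$. So the iterates stay in the box.

It follows that $r$ reaches $|r-R|\le d^2R$ after steps whose sizes sum to at most $Cd^{-2}R^{-2}$. Thereafter $|r-R|\le2d^2R$. During the first period, $u$ moves by at most $Cd^2R$ and $\omega$ by at most $Ch^{-2}R^2$. At its end, therefore,

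$$-\omega_0(u+R\omega)\ge(\kappa-1-Cd)R\ge dR.$$

By Lemma 4.2, $-\omega_0t\ge0.6$ at $x^{k+1}$.

For large $\rho_0$, the gradient of $F$ in the variable $x$ is 1-Lipschitz on the box. By (3.1), some vector in $\nabla F(x^{k+1})+\mathcal N_X(x^{k+1})$ has its last two components bounded by $2\eta$. Hence $|\partial_uQ_d|\le2\eta/d^4\le d^6r^3$. Lemma 4.1(i) gives $|t|\le1.1$ and

$$-{\rm sgn}(t-\tfrac12)\,\partial_{x_3}F\ge\frac{d^9r^4}{4h}>2\eta,$$

provided that $h\le cd^9/\hat\eta$. Thus $\omega={\rm sgn}(t-\frac12)=-\omega_0$ and $x^{k+1}\in\mathcal S_{k+1}$.

Finally, $|\partial_rG(z)|<\eta$ at the last step. By (4.3), $p_1'(\gamma_\rho(z)/\varepsilon)\le3/8$, so $\gamma_\rho(z)\le-c\varepsilon$. The last step changes $\gamma_\rho$ by at most $CR^3\eta=O(\delta^{7/4})=o(\varepsilon)$. Hence $\lambda_{k+1}=\lambda_k$, and the induction is complete. ■

Theorems 3.1 and 4.2 determine the critical exponent.

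**Corollary 4.1** *Let $\tau\in(0,1]$ and $\eta_k=\hat\eta\rho_k^{-\theta}$ with $\hat\eta,\theta>0$. Every run of Algorithm 3.1 with bounded penalty parameters, on every problem satisfying Assumption 2.1, converges if and only if $\theta<\tau$. For the smoothing used in* [15]*, this condition is $\theta<1/2$.*

Sharpening the penalty smoothing to $\tau=1$ does not rescue the tolerance $\hat\eta\rho_k^{-1}$, because the error of the integral entropy function then drives the cycle. In that case even $\eta_k=\rho_k^{-1}\ln\rho_k$ can fail, whereas $\eta_k=\rho_k^{-1}(\ln\rho_k)^3$ satisfies (3.2).

We have not settled the case in which $\delta_k/\eta_k$ tends to zero without being summable. Also, Example 4.2 violates ENNAMCQ at $r=0$, so under that qualification we have proved failure only for $\tau<1$ and $\theta>\tau$.
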